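# Error Exponents of Adaptive Two-Sample Tests for Finite-Alphabet Sources with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample and $K$-sample testing on finite alphabets when the tester chooses, at every step, which source produces the next symbol. The type I error must be controlled under every null process.

For a given alternative with bounded one-step likelihood ratios, whose sources remember only past symbols, a backward recursion gives the logarithm of the optimal type II error within $O(\sqrt n)$. This requires no stationarity or ergodicity.

For any family of positive, time-invariant alternatives with fading memory, we determine all error exponents that a single procedure can attain simultaneously. At a fixed level, Hölder's inequality for geometric mixtures of the alternatives is the only obstruction, and a strong converse holds. At an exponentially small level, the attainable region is described by the viscosity solution of a Hamilton–Jacobi equation.

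## 1 Introduction

The two-sample problem asks whether two sources $P$ and $Q$ are the same:
$$H_0:\ P=Q,\qquad H_1:\ P\ne Q .$$
Suppose that both sources are i.i.d. on a finite alphabet and that a fraction $w$ of the samples comes from $P$. Grootveld, Chen and Gandikota [1] showed that a version of Hoeffding's test [2] attains the optimal type II exponent $(1-w)D_w(P\|Q)$ for all pairs at once, and they proved a strong converse. The exponent was first found by Zhu et al. [3]. Gutman [4] studied exponentially small levels, and [5, 6] give second-order and anytime-valid results.

This formula raises two questions. The best $w$ depends on the unknown pair, so what can a tester achieve by choosing its samples adaptively? And what remains of the formula when the data may be arbitrarily dependent under $H_0$?

Two separate records do not suffice for the second question. If both are drawn independently from the mixture $\frac12(P+Q)$ of the two process laws, then any test has $\alpha\ge(1-\beta)/4$. We therefore let the sources take turns, at random, in extending one common record. This is the setting of A/B tests on a single evolving system [7, 8]. For i.i.d. sources it is ordinary adaptive sampling.

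Adaptive sampling does not improve the exponents for two known memoryless channels [9], but it can help with several or composite hypotheses [10, 11]. In the related problem of fixed-budget best arm identification, the minimax exponent has been expressed as a limit of batched problems [12]. There, the best fixed allocation cannot be matched on all instances [13], and equal allocation between two Bernoulli arms cannot be uniformly improved [14].

For a *known memoryless* alternative, our problem is the meta-converse of channel coding [15], with feedback. Its exponents are the umlaut information [16] and the sphere-packing exponent. The sphere-packing bound with feedback is due to Augustin, with a complete proof by Nakiboğlu [17]. We claim no novelty for these special cases.

We prove three results.

1. For sources with bounded one-step likelihood ratios that remember only past symbols, the formula of [1] holds at every length, up to $O(\sqrt n)$, once $w$ is optimized as a function of the past (Theorems 2 and 3).
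2. For positive, time-invariant systems with fading memory, a list of type II exponents is attainable at a fixed level exactly when it obeys one inequality for each geometric mixture of alternatives (Theorem 4).
3. For the same systems, the whole region of type I and type II exponents is given by a Hamilton–Jacobi equation (Theorem 5). When the optimal Gallager parameters are unique, this gives an explicit criterion for the existence of a universally optimal procedure.

The proofs borrow from Blackwell approachability [18], its connection with differential games [19], and the extremal shift method [20]. The converse of Theorem 5 also uses Augustin's idea of changing the auxiliary output law only a few times [17].

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Logarithms are natural. We write $[d]=\{1,\dots,d\}$, and $\mathcal P^d$ is the probability simplex on $[d]$. The all-ones vector is $\mathbf 1$. For $0<w<1$, the Rényi divergence is defined by
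$$(1-w)D_w(P\|Q)=-\log\sum_xP(x)^wQ(x)^{1-w}.$$

Let $H:\mathbb R^N\to\mathbb R$ be continuous. A Lipschitz function $u(t,y)$ is a *subsolution* of $\partial_tu=H(\nabla u)$ if $q\le H(p)$ whenever, at a point $\xi=(t,y)$ with $t>0$,
$$u(\xi')\le u(\xi)+(q,p)\cdot(\xi'-\xi)+o(|\xi'-\xi|).$$
A *supersolution* is defined by reversing both inequalities. A *viscosity solution* is both a subsolution and a supersolution. We use the following facts [21, 22].

**Theorem 1 (Viscosity solutions).** *For Lipschitz $g$, there is a unique Lipschitz viscosity solution with $u(0,\cdot)=g$. A Lipschitz subsolution that lies below a Lipschitz supersolution at time $0$ does so at all times. If $g(y)=\max_{p\in I}p\cdot y$ with $I$ compact and convex, then Hopf's formula holds:*
$$u(t,y)=\max_{p\in I}\,[\,p\cdot y+tH(p)\,].$$

### 2.2 Adaptive Two-Sample Problem

At time $t$ the tester picks an action $a_t\in[K]$ and observes $x_t\in[d]$, where $K,d\ge2$. The two-sample problem has $K=2$. A *system* is a sequence of nonnegative kernels, with likelihood
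$$W(x^n\|a^n)=\prod_{t=1}^nW_t(x_t\mid x^{t-1},a^t).$$
An *alternative* is a system whose kernels sum to one. Other systems arise as geometric mixtures, $W_\lambda=\prod_jW_j^{\lambda_j}$ with $\lambda\in\mathcal P^M$. Under $H_0$ the actions have no effect, and $X^n$ has an arbitrary law.

A *procedure* consists of a random seed $\omega$, a sampling rule $a_t(\omega,x^{t-1})$, and a test $T(\omega,x^n)\in\{0,1\}$, where $T=1$ accepts $H_0$. Write $a(\omega,x)$ for the resulting action sequence. The errors are
$$\alpha=\max_{x\in[d]^n}\mathbb P_\omega[T(\omega,x)=0],\qquad 
\beta(W)=\mathbb E_\omega\sum_{x\in[d]^n}W(x\|a(\omega,x))\,T(\omega,x).\tag{1}$$
Thus $\alpha$ is the largest rejection probability over all null laws. The procedure has *level* $\varepsilon$ if $\alpha\le\varepsilon$.

A sequence of procedures *attains* a real function $e$ on a family $\mathcal W$ if
$$\liminf_{n\to\infty}-\tfrac1n\log\beta_n(W)\ge e(W)\qquad\text{for all }W\in\mathcal W.$$
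It attains $(r,e)$ if, in addition, $\liminf-\frac1n\log\alpha_n\ge r$.

### 2.3 Classes of Alternatives

A system is a **$B$-bounded source** if its kernels have the form $W_t(x\mid h,a)$, with $h=x^{t-1}$ and $a=a_t$, and
$$W_t(x\mid h,a)\le e^BW_t(x\mid h,b)\qquad\text{for all }t,x,h,a,b.$$
The dependence on $t$ and $h$ is unrestricted. Zeros common to all actions are allowed, provided that the likelihood is not identically zero.

A system is **regular** if
$$W_t=\exp\varphi(x_t,a_t,x_{t-1},a_{t-1},\dots)$$
for a continuous function $\varphi$ on $([d]\times[K])^{\mathbb N}$, with fixed symbols placed before time $1$. Here past actions may have direct effects. Examples are i.i.d. sources and controlled Markov chains of any order with positive probabilities. Geometric mixtures of regular systems are regular. A regular system is *memoryless* if its kernel is $W(x_t\mid a_t)$.

Two quantities govern the results. The first is
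$$C_n(W)=-\log\min\sum_{x\in[d]^n}\exp\mathbb E_\omega\log W(x\|a(\omega,x)).\tag{2}$$
For the second, take regular $W_1,\dots,W_M$ and let $\mathcal S$ be the simplex of vectors $p=(p_0,\dots,p_M)$. Put
$$H_n(p)=-(1-p_0)\log\min\sum_{x\in[d]^n}\Big(\mathbb E_\omega\prod_{j=1}^MW_j(x\|a(\omega,x))^{p_j}\Big)^{1/(1-p_0)},\tag{3}$$
with $H_n(p)=0$ when $p_0=1$. Both minima are over randomized sampling rules.

For regular systems, the limits
$$C=\lim_n C_n/n,\qquad H=\lim_n H_n/n$$
exist and $H$ is continuous. For memoryless systems, $C=C_1$ and $H=H_1$. These facts are proved in Lemma 4.

## 3 Results

### 3.1 Sources without Stationarity

A *coin rule* assigns $w(h)\in\mathcal P^K$ to each history $h$, and draws $A_t\sim w(x^{t-1})$ with fresh randomness. For a $B$-bounded source, set
$$G_w(x)=\prod_{t=1}^n\prod_{a}W_t(x_t\mid x^{t-1},a)^{w_a(x^{t-1})},\qquad Z_w(W)=\sum_xG_w(x).$$
In (2), a sampling rule matters only through the law of its action at each history. Hence $e^{-C_n(W)}=\min_wZ_w(W)=v(\emptyset)$, where
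$$v(x^n)=1,\qquad v(h)=\min_{w\in\mathcal P^K}\sum_{x\in[d]}v(hx)\prod_aW_t(x\mid h,a)^{w_a}.\tag{4}$$

**Theorem 2 (Achievability).** *Let $W_1,\dots,W_M$ be $B$-bounded sources, let $w$ be a coin rule, and let $\varepsilon\in(0,1)$. There is a test of level $\varepsilon$ for this rule such that, for every $j$,*
$$\beta(W_j)\le Z_w(W_j)\exp\Big(B\sqrt{\tfrac n2\log\tfrac M\varepsilon}\Big).$$

The proof is in Appendix B. Take $K=2$ and a constant rule $(w,1-w)$. Then $-\log Z_w=(1-w)D_w(P^n\|Q^n)$, where $P^n$ and $Q^n$ are the laws of $n$ symbols produced by each source alone. So the Rényi formula of [1] extends to these processes.

**Theorem 3 (Converse).**

*(a) Let $W$ be a $B$-bounded source, let $w$ minimize $Z_w(W)$, and put $F^*=G_w/Z_w(W)$. If a procedure has $\beta(W)\le e^{-C_n(W)-\Delta}$ with $\Delta>0$, then under the null law $F^*$ it accepts with probability at most*
$$e^{-\Delta/2}+e^{-\Delta^2/(8nB^2)}.$$

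*(b) Let $W_1,\dots,W_M$ be $B$-bounded sources. For every procedure of level $\varepsilon<1$, there is one coin rule $w$ such that, for every $j$,*
$$Z_w(W_j)\le\beta(W_j)\,\frac{M}{1-\varepsilon}\exp\frac{\varepsilon Bn}{1-\varepsilon}.$$

The proof is in Appendix C. By part (b) and Theorem 2, coin rules match any procedure against all $M$ alternatives within a factor $e^{o(n)}$, provided that $B$ is fixed, $\varepsilon\to0$ and $\log(M/\varepsilon)=o(n)$. Part (a) and Theorem 2 give the following.

**Corollary 1.** *For a $B$-bounded source, the least type II error at level $\varepsilon\in(0,1)$ satisfies*
$$-\log\beta_n^*(W,\varepsilon)=C_n(W)+O(\sqrt n),$$
*with a constant that depends only on $B$ and $\varepsilon$.*

For two i.i.d. sources, $C$ is the Chernoff information. For positive first-order Markov sources, Brouwer's theorem gives a positive eigenvector of the map in (4). This map is monotone and homogeneous, so its eigenvalue is $e^{-C(W)}$:
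$$e^{-C(W)}v(s)=\min_{w\in\mathcal P^K}\sum_xv(x)\prod_aW(x\mid s,a)^{w_a}.$$

### 3.2 Universal Tests at a Fixed Level

The optimal rule in (4) depends on the alternative. The next theorem says what one procedure can achieve against a whole family.

**Theorem 4 (Attainable exponents and strong converse).** *Let $\mathcal W$ be any family of regular alternatives, let $e:\mathcal W\to\mathbb R$, and let $\varepsilon\in(0,1)$. A sequence of procedures of level $\varepsilon$ attaining $e$ exists if and only if*
$$\sum_{j=1}^M\lambda_j\,e(W_j)\le C(W_\lambda)\qquad\text{for all }M,\ \ W_1,\dots,W_M\in\mathcal W,\ \ \lambda\in\mathcal P^M.\tag{5}$$
*If (5) fails, then $\alpha_n\to1$ exponentially fast for every sequence attaining $e$.*

The proof is in Appendix D. For finitely many memoryless alternatives the sampling rule is explicit. It keeps exponential weights $\lambda$ on the alternatives and uses the optimal allocation for the current mixture $W_\lambda$. For memoryless families the converse needs only i.i.d. null laws, so (5) also settles the adaptive version of the problem in [1] for positive distributions.

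Adaptation can help even with i.i.d. sources. Let $W_1=(P,Q)$ be positive and put all but $\eta$ of its mass on one half of the alphabet. Obtain $W_2$ by exchanging the two halves and also the two actions, so that $C(W_1)=C(W_2)$.

At the allocation $w$ optimal for $W_1$, the one-step quantity $-\log Z_w(W_{(1-s,s)})$ is concave in $s$. It equals $C(W_1)$ at $s=0$ and diverges at $s=\frac12$ as $\eta\to0$. The symmetric statement holds for $W_2$. Thus, if $C(W_1)$ stays bounded, (5) holds with $e=C$ for small $\eta$, and both Chernoff informations are attained. By concavity in $w$, every fixed split gives at most $\frac12D_{1/2}(P\|Q)$ against one of the two alternatives.

For the full family of sources, the loss is unavoidable.

**Corollary 2.** *Let $\mathcal W$ consist of all regular alternatives whose kernels depend on the actions only through the current one.*

*(a) Uniformly random actions attain $C(W)/K$ on $\mathcal W$ at any level $\varepsilon\in(0,1)$. No larger multiple of $C$ is attainable at level $\varepsilon$, even on the i.i.d. members.*

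*(b) Let $K=2$ and $\bar D=\lim\frac1nD_{1/2}(P^n\|Q^n)$. Fair coins attain $\bar D/2$ on $\mathcal W$. Every $e$ attainable at level $\varepsilon$ satisfies $e(P,Q)+e(Q,P)\le\bar D$.*

The proof is in Appendix D.

### 3.3 Exponentially Small Type I Error

Fix regular alternatives $W_1,\dots,W_M$. Extend $H$ from $\mathcal S$ to $\mathbb R^{M+1}$ by nearest-point projection. Let $u$ be the viscosity solution of
$$\partial_tu=H(\nabla u),\qquad u(0,y)=g(y):=\max\Big\{y_0,\ \min_{1\le j\le M}y_j\Big\}.\tag{6}$$

**Theorem 5 (Exponent region).** *For regular alternatives $W_1,\dots,W_M$, the exponents $(r,e_1,\dots,e_M)$ are attainable if and only if*
$$u\big(1,(-r,-e_1,\dots,-e_M)\big)\ge0 .$$
*On an infinite family of regular alternatives, $(r,e)$ is attainable if and only if this holds for every finite subfamily.*

The proof is in Appendix E. Its converse uses null laws that are not identically distributed, so we make no claim that the region is the same for an i.i.d. null.

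Two cases have explicit answers. For a single system $W$, define
$$E_0(\rho,W)=(1+\rho)\,H\Big(\frac\rho{1+\rho},\frac1{1+\rho}\Big),\qquad 
E(r,W)=\max_{\rho\ge0}\,[E_0(\rho,W)-\rho r].\tag{7}$$
Here $E_0$ is Gallager's function with feedback; compare [23]. It is bounded and continuous, so the maximum exists for $r>0$. Let $\mathbf b_0,\dots,\mathbf b_M$ be the vertices of $\mathcal S$.

**Corollary 3.** *Let $r>0$.*

*(a) For a regular alternative $W$, the best type II exponent at type I exponent $r$ is $E(r,W)$.*

*(b) Let $W_1,\dots,W_M$ be regular alternatives, each with a unique maximizer $\rho_j$ in (7). Put $p^j=(\rho_j\mathbf b_0+\mathbf b_j)/(1+\rho_j)$. One sequence of procedures with type I exponent $r$ attains all the exponents $E(r,W_j)$ if and only if*
$$H\Big(\sum_j\lambda_jp^j\Big)\ge\sum_j\lambda_jH(p^j)\qquad\text{for all }\lambda\in\mathcal P^M.\tag{8}$$

The proof is in Appendix F.

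A feedback code with $N$ messages defines a procedure: let $\omega$ be a uniform message, and reject when it is decoded correctly. Then $\alpha=1/N$, and $\beta$ is the decoding error. So part (a) contains the sphere-packing bound for feedback codes on regular channels.

## 4 Conclusion

With randomized sampling, the Rényi formula for two-sample testing holds for $B$-bounded sources without stationarity, under a type I guarantee for every null process. For regular alternatives, we found all exponents that adaptive procedures can attain simultaneously. Geometric mixtures determine them, through the inequalities (5) at a fixed level and through equation (6) at an exponentially small level.

We do not have a closed form for the solution of (6) in general. For systems with memory, $H$ is a limit, whose approximation error is bounded in Lemma 4. Infinite alphabets and unbounded likelihood ratios are not covered.

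## Appendix A: Preparatory Results

The first two lemmas are standard [24].

**Lemma 1 (Hoeffding–Azuma).** *Let $S$ be a sum of $n$ adapted variables. Suppose that each, given the past, has mean at most $0$ and lies in an interval of length $b$. Then $\mathbb P[S\ge c]\le e^{-2c^2/(nb^2)}$ for $c>0$.*

**Lemma 2 (Exponential weights).** *For $f_1,\dots,f_n\in[-b,b]^M$, define $\lambda_t\in\mathcal P^M$ by $\lambda_{t,j}\propto\exp(\eta\sum_{s<t}f_{s,j})$, where $\eta=b^{-1}\sqrt{2(\log M)/n}$. Then*
$$\max_j\sum_tf_{t,j}\le\sum_t\lambda_t\cdot f_t+b\sqrt{2n\log M}.$$

The next lemma is Gallager's optimality condition [25], applied to a geometric mixture.

**Lemma 3.** *Let $W_1,\dots,W_M$ be memoryless. For each $p\in\mathcal S$ there are $w_p\in\mathcal P^K$ and $F_p\in\mathcal P^d$, with $F_p$ bounded away from zero uniformly in $p$, such that*
$$V_p(a,x):=e^{H_1(p)}F_p(x)^{p_0}\prod_jW_j(x\mid a)^{p_j}$$
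*satisfies*
$$\sum_aw_p(a)V_p(a,x)=F_p(x)\qquad\text{for all }x,\tag{9}$$
$$\sum_xV_p(a,x)\ge1\qquad\text{for all }a.\tag{10}$$
*Moreover, $H_n=nH_1$.*

*Proof.* If $p_0=1$, take $w_p$ and $F_p$ uniform. Otherwise put
$$m_w(x)=\sum_aw(a)\prod_jW_j(x\mid a)^{p_j},\qquad\Phi(w)=\sum_xm_w(x)^{1/(1-p_0)}.$$
Let $w_p$ minimize $\Phi$, and set $F_p=m_{w_p}^{1/(1-p_0)}/\Phi(w_p)$. Each summand of $\Phi$ lies between the smallest and largest entries of the $W_j$, which gives the lower bound on $F_p$.

Since $e^{-H_1(p)}=\Phi(w_p)^{1-p_0}$, substitution gives (9). The derivative of $\Phi$ at $w_p$ toward the point mass at $a$ is nonnegative, so
$$\sum_xm_{w_p}(x)^{p_0/(1-p_0)}\prod_jW_j(x\mid a)^{p_j}\ge\Phi(w_p).$$
This is (10).

Independent actions with law $w_p$ show that $H_n\ge nH_1$. For any sampling rule and any seed, summing over $x_n,\dots,x_1$ in turn and using (10) gives $\sum_x\prod_tV_p(a_t,x_t)\ge1$. Average over the seed, and apply Hölder's inequality with exponents $1/p_0$ and $1/(1-p_0)$. This gives $H_n\le nH_1$. ∎

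For a regular system $W$, the *block system* $W^{(L)}$ is the following memoryless system. Its outputs are words $x\in[d]^L$, its actions are deterministic $L$-step sampling rules $\pi$, and its kernel is $W(x\|\pi(x))$.

Given $W_1,\dots,W_M$, let $\nu_k$ be the largest change in any $\varphi_j$ between arguments that share their first $k$ pairs. Put $\delta_L=\frac1L\sum_{k=1}^L\nu_k$. Uniform continuity gives $\delta_L\to0$.

**Lemma 4 (Blocks).** *Let $W$ be any geometric mixture of regular systems $W_1,\dots,W_M$.*

*(a) Procedures of length $n=mL$ correspond to block procedures of length $m$. The correspondence preserves $\alpha$, and $\beta(W)$ and $\beta(W^{(L)})$ differ by a factor of at most $e^{n\delta_L}$.*

*(b) The limits $C$ and $H$ exist, $H$ is continuous, and*
$$|C(W)-C_L(W)/L|\le\delta_L,\qquad\sup_{\mathcal S}|H-H_L/L|\le\delta_L.$$

*Proof.* Given the seed and the earlier blocks, a sampling rule acts on the next block as a deterministic $L$-step rule. Conversely, a choice of such rules defines a sampling rule. Replacing the earlier blocks by the fixed initial symbols changes the $k$th log-kernel of a block by at most $\nu_k$. The total change in the log-likelihood is therefore at most $n\delta_L$, which proves (a).

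The one-step quantities of the block systems are $C_L$ and $H_L$. By (4) and Lemma 3, their $m$-step quantities are $mC_L$ and $mH_L$. The same likelihood comparison gives
$$|C_{mL}-mC_L|\le mL\delta_L,\qquad|H_{mL}-mH_L|\le mL\delta_L.$$
Comparing lengths $L$ and $L'$ through $LL'$ shows that $C_L/L$ and $H_L/L$ are uniformly Cauchy, with the stated bounds.

Each $H_L$ is continuous where $p_0<1$, by compactness of the set of sampling rules. It is $O(1-p_0)$ near $p_0=1$. Hence $H$ is a uniform limit of continuous functions. ∎

Adding at most $L$ ignored steps to a procedure preserves $\alpha$ and multiplies $\beta$ by at most a constant. We may therefore assume that $L$ divides $n$.

**Lemma 5 (Finite subfamilies).** *Let $\mathcal W$ be a family of regular systems. If $e-\eta$ is attainable at level $\varepsilon$ on every finite subfamily for every $\eta>0$, then $e$ is attainable at level $\varepsilon$ on $\mathcal W$. The same holds for $(r-\eta,e-\eta)$ and $(r,e)$.*

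*Proof.* The continuous functions on $([d]\times[K])^{\mathbb N}$ form a separable space. Choose $W_1,W_2,\dots\in\mathcal W$ so that the pairs $(\varphi_j,e(W_j))$ are dense among all pairs $(\varphi,e(W))$ with $W\in\mathcal W$.

There are integers $n_1<n_2<\cdots$ such that, for $n\ge n_k$, some procedure has $\beta(W_j)\le e^{-n(e(W_j)-1/k)}$ for all $j\le k$. It also has $\alpha\le\varepsilon$, or $\alpha\le e^{-n(r-1/k)}$ in the second case. Use these procedures for $n_k\le n<n_{k+1}$. They attain $e(W_j)$ for every $j$. The bound $\beta(W)\le e^{n\|\varphi-\varphi_j\|_\infty}\beta(W_j)$ and density extend this to $\mathcal W$. ∎

## Appendix B: Proof of Theorem 2

Let $G_{w,j}$ be the function $G_w$ for $W_j$. On its support, define
$$S_j=\log\frac{W_j(x\|A^n)}{G_{w,j}(x)}
=\sum_t\Big[\log W_{j,t}(x_t\mid x^{t-1},A_t)-\sum_aw_a(x^{t-1})\log W_{j,t}(x_t\mid x^{t-1},a)\Big].\tag{11}$$
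Off the support, $W_j(x\|a^n)=0$ for all $a^n$, and we set $S_j=0$. Accept when $\max_jS_j\le c$, where $c=B\sqrt{\frac n2\log\frac M\varepsilon}$.

### B.1 Type I Error

Fix $x$. The terms in (11) are independent and centered, and each lies in an interval of length $B$. Lemma 1 gives $\mathbb P_\omega[S_j>c]\le\varepsilon/M$. A union bound gives $\alpha\le\varepsilon$.

### B.2 Type II Error

By (1) and (11),
$$\beta(W_j)=\sum_xG_{w,j}(x)\,\mathbb E_\omega[Te^{S_j}]\le e^cZ_w(W_j).\qquad∎$$

## Appendix C: Proof of Theorem 3

Both parts use one construction. Fix $c_1,\dots,c_M>0$ and a coin rule $w$ that minimizes $\Psi=\sum_jc_jZ_w(W_j)$. Independently of $\omega$, draw $(J,X)$ from the law
$$\mu(j,x)=c_jG_{w,j}(x)/\Psi.$$

Let $h$ be a history of length $t-1$ and let $b$ be an action. The derivative of $\Psi$, as $w(h)$ moves toward the point mass at $b$, is nonnegative. Thus
$$\mathbb E\Big[\mathbb 1\{X^{t-1}=h\}\Big(\log W_{J,t}(X_t\mid h,b)-\sum_aw_a(h)\log W_{J,t}(X_t\mid h,a)\Big)\Big]\ge0.\tag{12}$$

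Define $S=S_J$ by (11), now using the actions of the given procedure. Each of its terms is at most $B$ in absolute value. Also, by (1),
$$\mathbb E[Te^S]=\Psi^{-1}\sum_jc_j\beta(W_j).\tag{13}$$

**Part (a).** Take $M=1$ and $c_1=1$, so that $X\sim F^*$ and $\Psi=e^{-C_n(W)}$. The action $A_t$ is determined by $(\omega,X^{t-1})$. By (12), each term of $S$ has nonnegative conditional mean. Lemma 1, applied to $-S$, and (13) give
$$\mathbb P[T=1]\le\mathbb P[S\le-\Delta/2]+e^{\Delta/2}\,\mathbb E[Te^S]\le e^{-\Delta^2/(8nB^2)}+e^{-\Delta/2}.$$

**Part (b).** Every $x$ is accepted with probability at least $1-\varepsilon$, so $\beta(W_j)>0$. Take $c_j=1/\beta(W_j)$.

For each seed, sum (12) over all histories, with $b$ the action chosen at that history. This gives $\mathbb E[S]\ge0$. Since $\mathbb P[T=0]\le\varepsilon$ and $|S|\le Bn$, we get $\mathbb E[ST]\ge-\varepsilon Bn$. By (13) and Jensen's inequality,
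$$\frac M\Psi=\mathbb E[Te^S]\ge(1-\varepsilon)\exp\Big(-\frac{\varepsilon Bn}{1-\varepsilon}\Big).$$
Finally, $Z_w(W_j)\le\Psi\,\beta(W_j)$ for each $j$. ∎

## Appendix D: Proof of Theorem 4

### D.1 Achievability

First suppose that $W_1,\dots,W_M$ are memoryless and that the numbers $e_j=e(W_j)$ satisfy (5). We define a coin rule recursively. At time $t$, obtain $\lambda_t$ from Lemma 2, and let $w_t$ minimize
$$\sum_x\prod_aW_{\lambda_t}(x\mid a)^{w_a}.$$
After observing $x_t$, set
$$f_{t,j}=e_j+\sum_aw_{t,a}\log W_j(x_t\mid a).$$
These numbers are bounded by a constant $b$. Both $\lambda_t$ and $w_t$ depend only on $x^{t-1}$. By (5), for every history,
$$\sum_{x_t}e^{\lambda_t\cdot f_t}=\exp\Big(\sum_j\lambda_{t,j}e_j-C_1(W_{\lambda_t})\Big)\le1 .$$
Apply Lemma 2 along each sequence $x$, and then sum over $x_n,\dots,x_1$ in turn:
$$e^{ne_j}Z_w(W_j)=\sum_xe^{\sum_tf_{t,j}}\le e^{b\sqrt{2n\log M}}\sum_x\prod_te^{\lambda_t\cdot f_t}\le e^{b\sqrt{2n\log M}}.$$
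Theorem 2 now gives a test of level $\varepsilon$ with $\beta(W_j)\le e^{-ne_j+O(\sqrt n)}$ for all $j$.

Next let $W_1,\dots,W_M$ be regular. Forming block systems commutes with geometric mixing. By Lemma 4(b), the numbers $L(e_j-\delta_L)$ therefore satisfy (5) for the block systems. By Lemma 4(a), the exponents $e_j-2\delta_L$ are attainable. Let $L\to\infty$ and apply Lemma 5.

### D.2 Strong Converse

Suppose that $e$ is attained and that $\sum_j\lambda_je(W_j)=C(W_\lambda)+4\eta$ with $\eta>0$. Hölder's inequality in (1) gives, for large $n$,
$$\beta_n(W_\lambda)\le\prod_j\beta_n(W_j)^{\lambda_j}\le e^{-n(C(W_\lambda)+3\eta)}.$$
Fix $L$ with $\delta_L<\eta/2$, and write $n=mL$. By Lemma 4, for large $n$,
$$\beta\big(W_\lambda^{(L)}\big)\le e^{-mC_L(W_\lambda)-n\eta}.$$
The block system is a $B$-bounded source for some $B$ independent of $n$. Theorem 3(a), which does not require normalized kernels, applies with $m$ steps and $\Delta=n\eta$. It shows that $1-\alpha_n$ is exponentially small.

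For memoryless families we may take $L=1$ and a constant minimizing rule. Then $F^*$ is i.i.d. ∎

### D.3 Proof of Corollary 2

The equal geometric mixture of the $K$ cyclic relabelings of $W$ has kernel $\prod_aW_t(x\mid h,a)^{1/K}$ for every action. Its $C_n$ is $-\log Z_{\rm unif}(W)$, so $-\frac1n\log Z_{\rm unif}(W)$ converges. By Theorem 2 and the proof of Lemma 5, uniformly random actions attain this limit on all of $\mathcal W$.

For $K=2$ the limit is $\bar D/2$. Condition (5) for the two relabelings gives the inequality in (b).

For (a), note that the uniform rule is the average of the $K$ cyclic shifts $w^{(k)}$ of any coin rule $w$. Also $Z_{w^{(k)}}\le1$, by the arithmetic–geometric mean inequality. Hölder's inequality gives
$$Z_{\rm unif}\le\prod_kZ_{w^{(k)}}^{1/K}\le Z_w^{1/K}.$$
Hence $C/K$ is attained.

For sharpness, let $Q$ be uniform and let $P$ be positive and close to a point mass. Let $W_j$ use $Q$ for action $j$ and $P$ for the other actions. As $P$ tends to the point mass, $C(W_j)\to\log d$. For uniform $\lambda$,
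$$C(W_\lambda)=-\log\sum_xP(x)^{1-1/K}Q(x)^{1/K}\longrightarrow\frac{\log d}K .$$
Thus (5) excludes every multiple larger than $1/K$. ∎

## Appendix E: Proof of Theorem 5

Write $z=(r,e_1,\dots,e_M)$. The function $g$ is nondecreasing and positively homogeneous, and $g(y+c\mathbf 1)=g(y)+c$. By comparison and uniqueness in Theorem 1, $u$ is nondecreasing in $y$ and
$$u(t,y+c\mathbf 1)=u(t,y)+c,\qquad u(st,sy)=s\,u(t,y)\quad(s>0).\tag{14}$$
It follows that $p\in\mathcal S$ whenever $(q,p)$ touches $u$ from above or below in the sense of Section 2.1. Comparison also shows that changing $H$ by at most $\delta$ changes $u(1,\cdot)$ by at most $\delta$.

### E.1 Choice of Weights

Split the times $1,\dots,n$ into segments of length $m=\lceil\sqrt n\rceil$, the last possibly shorter. A *steering rule* reads vectors $\ell_1,\ell_2,\dots\in\mathbb R^{M+1}$ and selects weights $p_t\in\mathcal S$. The weight is constant on each segment. It depends only on the segment's index and on the sum of the $\ell_s$ over earlier segments. Put
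$$Y=\sum_t\ell_t-nz,\qquad R=\sum_t\big(p_t\cdot\ell_t-H(p_t)\big).$$

**Lemma 6.** *For every $c>0$ there are two steering rules and a number $\gamma=O(n^{3/4})$ with the following property. For all sequences with $|\ell_t|\le c$,*
$$g(Y)\ge n\,u(1,-z)+R-\gamma\qquad\text{under the first rule},\tag{15}$$
$$g(Y)\le n\,u(1,-z)+R+\gamma\qquad\text{under the second rule}.\tag{16}$$

*Proof.* Let $\Lambda$ be the Lipschitz constant of $u$, and let $\sigma=n^{-1/4}$. With $\zeta$ ranging over $[0,\infty)\times\mathbb R^{M+1}$, define
$$u^+(\xi)=\max_\zeta\Big[u(\zeta)-\frac{|\xi-\zeta|^2}{2\sigma}\Big],\qquad 
u^-(\xi)=\min_\zeta\Big[u(\zeta)+\frac{|\xi-\zeta|^2}{2\sigma}\Big].$$
Then $|u^\pm-u|\le\Lambda^2\sigma/2$, and every optimizer is within $2\Lambda\sigma$ of $\xi$.

Let $\xi=(t,y)$ with $t>2\Lambda\sigma$, and let $\zeta$ be a maximizer for $u^+(\xi)$. Its time coordinate is positive, and $(q,p)=(\zeta-\xi)/\sigma$ touches $u$ from above at $\zeta$. Hence $p\in\mathcal S$ and $q\le H(p)$. Using the same $\zeta$ at a nearby point gives, for $0\le\tau\le t$ and any vector $v$,
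$$u^+(t-\tau,y+v)\ge u^+(t,y)+p\cdot v-\tau H(p)-\frac{\tau^2+|v|^2}{2\sigma}.\tag{17}$$
Similarly, for a minimizer $\zeta$ of $u^-(\xi)$, the vector $(q,p)=(\xi-\zeta)/\sigma$ touches $u$ from below. Hence $p\in\mathcal S$ and $q\ge H(p)$, and
$$u^-(t-\tau,y+v)\le u^-(t,y)+p\cdot v-\tau H(p)+\frac{\tau^2+|v|^2}{2\sigma}.\tag{18}$$

After $k$ steps, put
$$\xi_k=\Big(1-\frac kn,\ -z+\frac1n\sum_{s\le k}\ell_s\Big).$$
At a segment boundary with $1-k/n>2\Lambda\sigma$, the first rule selects the $p$ of (17) at $\xi_k$. The second rule selects the $p$ of (18). At later boundaries, both select a fixed point of $\mathcal S$.

Sum (17), or (18), over the segments of the first kind. The quadratic terms total $O(m/(n\sigma))=O(n^{-1/4})$. Replacing $u^\pm$ by $u$ at the two ends costs $O(\sigma)$. At most $2\Lambda\sigma n$ steps remain, and they change $u(\xi_k)$ and $R/n$ by $O(\sigma)$. Since $\xi_0=(1,-z)$ and $u(\xi_n)=g(Y)/n$, multiplying by $n$ proves both claims. ∎

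In Sections E.2 and E.3 the systems are memoryless. We apply Lemma 6 to
$$\ell_t=\big(-\log F_{p_t}(x_t),\,-\log W_1(x_t\mid a_t),\,\dots,\,-\log W_M(x_t\mid a_t)\big).$$
These vectors are bounded by Lemma 3. Put $F=\prod_tF_{p_t}(x_t)$ and $V=\prod_tV_{p_t}(a_t,x_t)$. Then
$$V=e^{-R},\qquad e^{-Y_0}=e^{nr}F,\qquad e^{-Y_j}=e^{ne_j}W_j(x\|a^n).\tag{19}$$

### E.2 Achievability

Suppose that $u(1,-z)\ge0$. Use the first steering rule, draw $A_t\sim w_{p_t}$, and reject when $V/F\ge e^{nr-\gamma}$.

*Type I error.* Fix $x$. By (9), each factor $V_{p_t}(A_t,x_t)/F_{p_t}(x_t)$ has mean one given the earlier actions. Markov's inequality gives $\alpha\le e^{-nr+\gamma}$.

*Type II error.* By (19), acceptance means that $Y_0<R-\gamma$. By (15), $g(Y)\ge R-\gamma$. The definition of $g$ then forces $Y_j\ge R-\gamma$ for all $j\ge1$, that is,
$$W_j(x\|A^n)\le e^{-ne_j+\gamma}\,V.$$
Equation (9) also gives $\sum_{a,x}w_p(a)V_p(a,x)=1$. Summing backward in time shows that $\mathbb E_\omega\sum_xV=1$. Hence $\beta(W_j)\le e^{-ne_j+\gamma}$ for every $j$.

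### E.3 Converse

Take any procedure. For each $(\omega,x)$, run the second steering rule on its actions and outputs. Both $a_t$ and $p_t$ are determined by $(\omega,x^{t-1})$. Summing backward with (10) gives $\sum_xV\ge1$ for every seed. By (16) and (19),
$$\min\Big\{e^{nr}F,\ \max_je^{ne_j}W_j(x\|a(\omega,x))\Big\}=e^{-g(Y)}\ge e^{-nu(1,-z)-\gamma}\,V.\tag{20}$$

The weight $F$ depends on the actions, so it need not be a null law. However, the sequence $(p_t)$ is determined by the counts of the pairs $(a_t,x_t)$ in the successive segments. It therefore takes at most
$$N=(m+1)^{Kd\lceil n/m\rceil}=e^{o(n)}$$
values. Each value defines a product law $F^{(i)}$ on $[d]^n$ that does not depend on the seed, and $F\le\sum_iF^{(i)}(x)$. Consequently
$$\mathbb E_\omega\sum_x(1-T)F\le N\alpha .$$

In (20), bound the minimum by its first entry when $T=0$ and by its second entry when $T=1$. Sum over $x$ and average over $\omega$:
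$$e^{nr}N\alpha+\sum_je^{ne_j}\beta(W_j)\ge e^{-nu(1,-z)-\gamma}.$$
If $z$ is attained, the left side is at most $e^{o(n)}$. Hence $u(1,-z)\ge0$.

### E.4 Regular Systems

Let $u_L$ solve (6) with $H_L/L$ in place of $H$. By Lemma 4(b), $|u_L(1,\cdot)-u(1,\cdot)|\le\delta_L$. The solution for the Hamiltonian $H_L$ is $u_L(Lt,y)$. By the memoryless case and (14), the block systems attain $Lz$ if and only if $u_L(1,-z)\ge0$.

If $u(1,-z)\ge0$, the block systems attain $L(z-\delta_L\mathbf 1)$. By Lemma 4(a), the original systems attain $z-2\delta_L\mathbf 1$. This holds for every $L$, so Lemma 5 shows that they attain $z$.

Conversely, if $z$ is attained, the block systems attain $L(z-\delta_L\mathbf 1)$. Thus $u(1,-z)\ge-2\delta_L$ for every $L$, and so $u(1,-z)\ge0$.

The statement for infinite families follows from Lemma 5. ∎

## Appendix F: Proof of Corollary 3

**Part (a).** For $M=1$ we have $g(y)=\max_{p\in\mathcal S}p\cdot y$. Hopf's formula gives
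$$u(1,-z)=\max_{p\in\mathcal S}\,[H(p)-p\cdot z].$$
At $p=\mathbf b_0$ the bracket equals $-r<0$. At $p=(\rho,1)/(1+\rho)$ it equals $(E_0(\rho,W)-\rho r-e_1)/(1+\rho)$. The claim now follows from Theorem 5.

**Part (b).** Take $e_j=E(r,W_j)$, and put
$$\tilde H(p)=H(p)-p\cdot z,\qquad\tilde u(t,y)=u(t,y-tz).$$
Then $\tilde u$ solves (6) with Hamiltonian $\tilde H$, and $z$ is attainable exactly when $\tilde u(1,0)\ge0$.

Let $I_j$ be the segment from $\mathbf b_0$ to $\mathbf b_j$. By the calculation in (a), $\tilde H\le0$ on $I_j$, with equality only at $p^j$. So (8) says that $\tilde H\ge0$ on the convex hull of the $p^j$.

Suppose that (8) holds. Every supergradient of the concave function $\min_jp^j\cdot y$ lies in this hull. This function is therefore a time-independent subsolution. It lies below $g(y)=\min_j\max\{y_0,y_j\}$, so comparison gives $\tilde u(1,0)\ge0$.

Conversely, suppose that $\tilde u(1,0)\ge0$. Since $g(y)\le\max\{y_0,y_j\}$, comparison and Hopf's formula give
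$$\tilde u(t,y)\le\max_{p\in I_j}\,[\,p\cdot y+t\tilde H(p)\,]=p^j\cdot y+o(|y|)$$
as $y\to0$, uniformly for $t$ near $1$. The equality holds because $p^j$ is the unique maximizer of $\tilde H$ on $I_j$. In particular, $\tilde u(1,0)=0$.

Averaging these bounds with weights $\lambda$ shows that $(0,\sum_j\lambda_jp^j)$ touches $\tilde u$ from above at $(1,0)$. The subsolution inequality gives $\tilde H(\sum_j\lambda_jp^j)\ge0$, which is (8). ∎
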